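# The Complexity of Adapting Similarity Measures for Credible Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision of Hüllermeier's credible label sets depends on a step function with $m$ steps, the empirical similarity profile. He proposed to choose attribute weights that maximize its integral, using linear programming for the labels and local search for the instances. In this paper, we determine how far this procedure can be improved. For a fixed partition and a fixed number of label attributes, a global optimum can be found in polynomial time if $m\le2$ and in quasi-polynomial time if $m\ge3$. In the latter case, the decision problem is complete for NP with $O(\log^2N)$ nondeterministic bits, $N$ being the input length. For equi-width partitions with $m\ge3$, one label attribute, $p$ instance attributes and $n$ cases, our algorithm takes time $2^{O(m^2\log p\log n)}N^{O(1)}$. Under the Exponential Time Hypothesis, this exponent is worst-case optimal up to an absolute constant, even for deciding whether any weights give a nonzero profile.

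## 1 Introduction

Instance-based learning rests on the assumption that similar instances have similar labels. Hüllermeier [11] turned this assumption into a method for set-valued prediction. The range of instance similarities is divided into $m$ intervals, and for each interval one records the smallest label similarity observed among the pairs of cases that fall into it. The resulting step function is the *empirical similarity profile*. The higher it is, the stronger are the constraints that stored cases put on the label of a query.

For this reason, Section 6 of [11] proposes to adapt the similarity measures. Both are written as weighted averages of attribute similarities, and the weights are chosen to maximize the integral of the profile. Optimal label weights can be computed by a linear program once the instance weights are fixed. For the instance weights, only heuristic search is suggested. It is natural to ask whether an efficient exact method exists for them as well.

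Credible inference was developed further in [12], and Anthony and Ratsaby [3] gave generalization bounds for a related model. Similarity measures have also been learned from other criteria [7, 18], and one such problem is known to be NP-hard [4]. We are not aware of any complexity result for the criterion of [11]. It turns out to behave in an unusual way. Let $n$ be the number of cases, $p$ and $q$ the numbers of instance and label attributes, and $N$ the input length.

- For a fixed partition and fixed $q$, adaptation takes polynomial time if $m\le2$. If $m\ge3$, its decision version is complete for the class $\mathrm{NP}[\log^2N]$. It is then neither in P nor NP-hard, assuming the Exponential Time Hypothesis (ETH). With $q$ unbounded, it is NP-complete for every $m\ge2$.
- For equi-width partitions with $m\ge3$ and $q=1$, time $2^{O(m^2\log p\log n)}N^{O(1)}$ suffices. Under ETH, there is an absolute constant $c>0$ such that time $2^{c\,m^2\log p\log n}N^{O(1)}$ does not suffice for any such $m$, even for approximation within an arbitrary factor.
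- In the same setting, suppose that one only competes with solutions that tolerate perturbations of size $\eta$ in the instance similarities. The problem is then polynomial for fixed $m$ and $\eta$. Under ETH, the optimal exponent of $p$ is $\Theta(m^2\log(1/\eta))$ once $\eta$ is small enough in terms of $m$.

Quasi-polynomial running times are familiar from *approximate* optimization over the simplex, where they come from sparse sampling [2, 15]. General results of this kind require a Lipschitz objective or relax the constraints [8, 9], and lower bounds are known from the planted clique conjecture [8] and from ETH [6]. The integral of a profile is discontinuous in the instance weights, and we optimize it exactly. Our lower bounds need no probabilistically checkable proofs. They rest on a construction that forces the weights to encode on the order of $m^2\log p\log n$ freely chosen bits.

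Section 2 fixes the setting, and Section 3 gives the exact algorithm. In Section 4 we introduce *selectors*, from which the lower bounds are derived in Section 5. Section 6 treats adaptation with a margin.

## 2 Preliminaries

A sample $\mathcal D$ consists of $n\ge2$ cases $\langle x,\lambda_x\rangle$. The similarity measures on instances and labels are
$$\sigma_{\mathcal X}=\sum_{j=1}^p v_j\sigma^j_{\mathcal X},\qquad \sigma_{\mathcal L}=\sum_{j=1}^q w_j\sigma^j_{\mathcal L},$$
where $v\in\Delta_p$ and $w\in\Delta_q$ are probability vectors and $p\ge2$. For a pair $e$ of cases, let $a_e\in[0,1]^p$ and $b_e\in[0,1]^q$ list its attribute similarities. Its instance similarity is then $a_e\cdot v$, and its label similarity is $b_e\cdot w$.

Breakpoints $0=\alpha_0<\dots<\alpha_m=1$ define the intervals $A_k=[\alpha_{k-1},\alpha_k)$ for $k<m$ and $A_m=[\alpha_{m-1},1]$. We call $A_2,\dots,A_{m-1}$ the *inner* intervals and, if $m\ge3$, denote their smallest width by $\gamma$. All input numbers are rational, and $N$ is their total bit length. We write $\log$ for the binary logarithm.

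The empirical profile $h$ takes on $A_k$ the value
$$\beta_k(v,w)=\min\{\,b_e\cdot w \mid a_e\cdot v\in A_k\,\},\qquad \min\emptyset=1. \tag{1}$$
The credible set for a query $x_0$ consists of the labels $\lambda$ with $\sigma_{\mathcal L}(\lambda,\lambda_x)\ge h(\sigma_{\mathcal X}(x_0,x))$ for all cases in $\mathcal D$. In particular, $h\equiv0$ never excludes a label. The criterion of [11] is
$$I(v,w)=\sum_{k=1}^m|A_k|\,\beta_k(v,w),\qquad \mathrm{OPT}=\max_{v,w}I(v,w). \tag{2}$$
For fixed $v$, the best $w$ is found by maximizing $\sum_k|A_k|\beta_k$ subject to
$$\beta\in[0,1]^m,\qquad w\in\Delta_q,\qquad \beta_k\le b_e\cdot w\ \text{ whenever } a_e\cdot v\in A_k. \tag{3}$$
Only finitely many programs (3) arise, so the maximum in (2) is attained. For a fixed partition, ADAPT is the problem of deciding whether OPT reaches a given rational threshold.

A language belongs to $\mathrm{NP}[\log^2N]$ if membership has certificates of $O(\log^2N)$ bits that can be verified in polynomial time [10, 17]. Such languages are decidable in time $N^{O(\log N)}$. Completeness refers to polynomial-time many-one reductions. ETH [13] states that, for some $\delta>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $K$ variables in time $O(2^{\delta K})$. We assume that clauses are not repeated, so there are at most $8K^3$ of them.

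## 3 Exact Adaptation

To begin, note that only few profiles need to be considered. Call $(\beta,w)\in[0,1]^m\times\Delta_q$ a *candidate* if it is the unique solution of $\sum_jw_j=1$ together with $m+q-1$ of the equations
$$\beta_k=b_e\cdot w,\qquad \beta_k=0,\qquad \beta_k=1,\qquad w_j=0.$$
Its *value* is $\sum_k|A_k|\beta_k$. Given a candidate, we say that $A_k$ is *forbidden* for $e$ if $\beta_k>b_e\cdot w$. A vector $v$ *realizes* the candidate if no $a_e\cdot v$ lies in an interval forbidden for $e$. In that case $I(v,w)$ is at least the value of the candidate. Conversely, (3) has an optimal vertex, and this vertex is a candidate realized by $v$. This proves the following.

**Observation 1** *There are at most $(mn^2+q)^{m+q-1}$ candidates, and OPT is the largest value of a realizable candidate.* □

A forbidden inner interval is a nonconvex constraint, because a pair may avoid it on either side. However, the two sides are at least $\gamma$ apart, so a coarse approximation of $v$ tells us which side is the right one. Such an approximation is supplied by the sampling argument of [2, 15].

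**Theorem 2** *Optimal weights $v,w$ can be computed in time*
$$p^{s}\,(mn^2+q)^{m+q-1}\,N^{O(1)},$$
*where $s=0$ if $m\le2$ and $s=\lceil2\gamma^{-2}\ln(2n^2)\rceil$ otherwise. For equi-width partitions and $q=1$, this is $2^{O(m^2\log p\log n)}N^{O(1)}$.*

*Proof.* Let $m\ge3$. Call an average of $s$ unit vectors an *anchor*; there are at most $p^s$ anchors. Given $v$, form an anchor $\tilde v$ from $s$ independent draws from the distribution $v$. By Hoeffding's inequality, each pair $e$ satisfies
$$\Pr\big(|a_e\cdot\tilde v-a_e\cdot v|\ge\gamma/2\big)\le2\exp(-s\gamma^2/2)\le n^{-2}.$$
There are fewer than $n^2$ pairs. Hence some anchor satisfies
$$|a_e\cdot\tilde v-a_e\cdot v|<\gamma/2\quad\text{for all } e. \tag{4}$$

Now fix a candidate and an anchor. The open interval of length $\gamma$ centered at $a_e\cdot\tilde v$ meets either one $A_k$ or two adjacent ones. Let $U_e$ be the union of those among them that are not forbidden for $e$. Then $U_e$ is an interval, possibly empty. Thus
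$$v\in\Delta_p,\qquad a_e\cdot v\in U_e\ \text{ for all } e \tag{5}$$
is a system of linear inequalities. It can be solved in polynomial time, treating strict inequalities by maximizing a common slack.

Every solution of (5) realizes the candidate. Conversely, a vector that realizes the candidate solves (5) for an anchor satisfying (4). By Observation 1, it suffices to try all candidates and anchors.

For $m\le2$, the union of all intervals not forbidden for $e$ is itself an interval, and no anchors are needed. □

## 4 Selectors

The search over anchors looks wasteful. To show that it cannot be avoided, we need a way of storing many bits in a weight vector such that they can be read through an interval of width $\gamma$.

Let $m\ge3$, and fix an inner interval $A=[\alpha,\alpha')$ of width $\gamma$. For a rational $0<\tau\le1/8$, put
$$\theta=\frac{\gamma}{1-2\tau},\qquad \theta_0=\alpha-\tau\theta,\qquad \theta_1=\alpha'+\tau\theta .$$
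The level $\theta_0$ lies just below $A$, the level $\theta_1$ lies just above it, and $\theta_1-\theta_0=\theta\le4\gamma/3$.

A *selector* with $B$ blocks of length $\ell\ge1$ is a rational matrix $G$ with entries in $[0,1]$, whose rows are indexed by the pairs $(i,u)$ with $1\le i\le B$ and $u\in\{0,1\}^\ell$. We require that for every sequence of words $\xi=(\xi_1,\dots,\xi_B)$ there be a probability vector $v^\xi$ with
$$(Gv^\xi)_{iu}=\begin{cases}\theta_1&\text{if }u=\xi_i,\\ \theta_0&\text{otherwise.}\end{cases} \tag{6}$$
The exact levels matter. For small $\tau$, a row at level $\theta_0$ enters $A$ as soon as it is raised slightly. This will prevent a weight vector from spreading its choice over all words of a block.

We want selectors with few columns. Both constructions below run in time polynomial in the size of the matrix. The first uses linear fingerprints, as in the randomized protocol for equality [14], with one hash function shared by all blocks.

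**Lemma 3** *Suppose that $\theta_1\le1$ and $\theta_0\ge2^{-r}$ for an integer $r\ge1$. Then there is a selector with $B$ blocks of length $\ell$ and $2^{r(B+\ell)}$ columns.*

*Proof.* A column is indexed by a matrix $H\in\mathbb F_2^{r\times\ell}$ and vectors $c_1,\dots,c_B\in\mathbb F_2^r$. Its entry in row $(i,u)$ is $\theta_1$ if $Hu=c_i$, and otherwise
$$\nu=\frac{\theta_0-2^{-r}\theta_1}{1-2^{-r}}\in[0,\theta_0].$$
Let $v^\xi$ be the distribution obtained by choosing $H$ uniformly and setting $c_i=H\xi_i$. Row $(i,\xi_i)$ has mean $\theta_1$. For $u\ne\xi_i$, the event $Hu=H\xi_i$ has probability $2^{-r}$, so row $(i,u)$ has mean $2^{-r}\theta_1+(1-2^{-r})\nu=\theta_0$. □

Thus $B\ell$ bits are stored using only $2^{O(B+\ell)}$ columns. If $A$ is narrow, a further factor of order $\gamma^{-2}$ can be gained. For this we use four-wise independent signs, as in [1], and the fourth moment method [5].

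**Lemma 4** *Suppose that $\theta_0\in[1/4,3/4]$, and let $d\ge1$ be an integer with $48d\theta^2\le1$. For every $J\ge1$ there is a selector with $Jd$ blocks of length $\ell$ and at most $2^{J+4\ell+4}d^4$ columns.*

*Proof.* Let $R=d2^\ell$. Choose $R$ distinct points in a field of characteristic 2 with fewer than $2R$ elements. Evaluate a uniformly random polynomial of degree at most 3 at these points, and convert the first bit of each value into a sign. This gives a vector $t\in\{\pm1\}^R$ with unbiased, four-wise independent coordinates. It is uniform on a multiset $\mathcal T$ of size at most $16R^4$.

For $x\in\mathbb R^R$, the variable $X=x\cdot t$ satisfies $\mathbb EX^2=\|x\|_2^2$ and $\mathbb EX^4\le3\|x\|_2^4$. Hölder's inequality gives $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, and hence $\mathbb E|X|\ge\|x\|_2/\sqrt3$. The compact convex set
$$Z=\{\,\mathbb E[f(t)\,t]\mid f:\mathcal T\to[-1,1]\,\}$$
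has support function $x\mapsto\mathbb E|x\cdot t|$. It therefore contains the Euclidean ball of radius $1/\sqrt3$ about the origin.

Divide the blocks into $J$ groups of $d$, and number the rows of each group by $\rho=1,\dots,R$. A column is indexed by $(t,\varepsilon)\in\mathcal T\times\{\pm1\}^J$. Its entry in row $\rho$ of group $j$ is $\theta_0+\varepsilon_jt_\rho/4\in[0,1]$.

Given $\xi$, let $\chi_j\in\{0,1\}^R$ indicate the $d$ rows of group $j$ that have the form $(i,\xi_i)$. Since $\|4\theta\chi_j\|_2=4\theta\sqrt d\le1/\sqrt3$, there is $f_j:\mathcal T\to[-1,1]$ with $\mathbb E[f_j(t)t]=4\theta\chi_j$. Define $v^\xi$ by drawing $t$ uniformly and then drawing each sign $\varepsilon_j$ with conditional mean $f_j(t)$. Row $\rho$ of group $j$ has mean $\theta_0+\theta\chi_{j\rho}$, which is (6). □

**Corollary 5** *Consider the equi-width partition with $m\ge3$, and let $A=A_{\lfloor m/2\rfloor+1}$ and $d=\max\{1,\lfloor m^2/100\rfloor\}\ge m^2/200$. For all $J,\ell\ge1$ and $\tau\le1/8$ there is a selector with $Jd$ blocks of length $\ell$ and at most $2^{2J+4\ell+4}d^4$ columns.*

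*Proof.* We have $\alpha\in[1/3,1/2]$, $\alpha'\le3/4$, $\theta\le4/(3m)$ and $\tau\theta\le1/18$. Hence $\theta_0\in[1/4,1/2]$ and $\theta_1<1$. For $m<10$, apply Lemma 3 with $r=2$. For $m\ge10$, Lemma 4 applies because $48d\theta^2\le768/900$. □

## 5 Lower Bounds

### 5.1 Constraints as cases

We keep the inner interval $A=[\alpha,\alpha')$. Call a vector $a\in[0,1]^p$ a *test*, and say that $v$ *passes* it if $a\cdot v\notin A$.

Any list of tests can be turned into an ordinary classification sample. Instances lie in $[0,1]^p$, with $\sigma^j_{\mathcal X}(x,x')=1-|x_j-x'_j|$. There are two labels, 0 and 1, with $\sigma_{\mathcal L}(\lambda,\lambda')=1-|\lambda-\lambda'|$, so that $q=1$. Let $\mathbf 1$ be the all-ones vector and $\mu_k$ the midpoint of $A_k$. The sample consists of

- the *hub* $\langle\mathbf 1,1\rangle$;
- a case $\langle\mu_k\mathbf 1,0\rangle$ for each $A_k\ne A$;
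- a case $\langle a,0\rangle$ for each test $a$.

Pairs containing the hub have label similarity 0, and all other pairs have label similarity 1. Moreover, the similarity of an instance $x$ to the hub is $x\cdot v$. So the profile vanishes outside $A$, and we obtain the following.

**Observation 6** *If $v$ passes all tests, the profile equals 1 on $A$ and $I=\gamma$. Otherwise $h\equiv0$ and $I=0$.* □

Linear inequalities are special tests. Let $\varphi$ be affine with $|\varphi|\le M$ on $\Delta_p$, and let $\varphi_j$ be its value at the $j$th unit vector. Put $\omega=\min\{\gamma,1-\alpha'\}$ and $a_j=\alpha'+\omega\varphi_j/M$. Then
$$a\cdot v=\alpha'+\omega\varphi(v)/M\in[\alpha,1], \tag{7}$$
so $v$ passes $a$ if and only if $\varphi(v)\ge0$.

Now let $G$ be a selector with $\tau\le2^{-\ell-2}$, and take its columns as attributes. Define
$$y_{iu}(v)=\big((Gv)_{iu}-\theta_0\big)/\theta .$$
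These affine functions are bounded by $1/\gamma$ in absolute value. At $v^\xi$, the function $y_{iu}$ equals 1 if $u=\xi_i$ and 0 otherwise. Using each row of $G$ as a test, together with (7), we impose:

- **(C1)** $y_{iu}<\tau$ or $y_{iu}\ge1-\tau$, for every row $(i,u)$;
- **(C2)** $\sum_u y_{iu}\ge1/2$, for every block $i$.

Every $v^\xi$ satisfies these conditions. Conversely, suppose that $v$ satisfies them. As $2^\ell\tau<1/2$, each block has a word with $y_{iu}\ge\tau$. By (C1), there is thus a sequence $\xi$ with
$$y_{i\xi_i}(v)\ge1-\tau\quad\text{for all } i. \tag{8}$$

### 5.2 The optimal exponent

Consider the equi-width partition, and let $F$ be a 3-CNF formula with $K$ variables. Take the selector of Corollary 5 with $\tau=2^{-\ell-2}$ and $B=Jd$ blocks, where $B\ell\ge K$. Assign the variables to distinct bit positions in the blocks. In addition to (C1) and (C2), impose:

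- **(C3)** $\sum_{i\in Q}y_{iu_i}\le|Q|-1/2$, whenever $Q$ is the set of blocks containing the variables of a clause and the words $(u_i)_{i\in Q}$ falsify that clause.

The inequalities (C2) and (C3) are converted by (7) with $M=2^{\ell+2}m$, which is a valid bound since $|y_{iu}|\le m$ and $|Q|\le3$. The resulting sample satisfies
$$\log p\le2J+4\ell+4+4\log d,\qquad n\le m+B(2^\ell+1)+8K^32^{3\ell}. \tag{9}$$

**Lemma 7** *If $F$ is unsatisfiable, then $h\equiv0$ for all weights. If $F$ is satisfiable, then $\mathrm{OPT}=1/m$. Moreover, some $v$ then keeps the instance similarity of every pair with different labels at distance at least $2^{-\ell-3}m^{-2}$ from $A$.*

*Proof.* Suppose that $v$ passes all tests, and take $\xi$ from (8). If $\xi$ falsified a clause, the corresponding sum in (C3) would be at least $|Q|-3\tau>|Q|-1/2$. So $\xi$ satisfies $F$. The first claim follows from Observation 6.

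Conversely, let $\xi$ satisfy $F$. At $v^\xi$, the rows of $G$ are at distance $\tau\theta\ge2^{-\ell-2}/m$ from $A$. The inequalities (C2) and (C3) hold with slack at least $1/2$. As $\omega=1/m$, their tests are at distance at least $\omega/(2M)=2^{-\ell-3}m^{-2}$ from $A$. Finally, the midpoints of the other intervals are at distance at least $1/(2m)$. □

**Theorem 8** *Assume ETH. There is a constant $c>0$ such that the following holds for every equi-width partition with $m\ge3$. No algorithm distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}=1/m$ in time*
$$2^{c\,m^2\log p\log n}\,N^{O(1)},$$
*even for two labels and the attribute similarities $1-|x_j-x'_j|$.*

*Proof.* Let $\delta$ be the constant of ETH and $c=\delta/4000$. Fix $m$, and choose $J=\ell=\lceil\sqrt{K/d}\,\rceil$. This splitting into about $\sqrt K$ blocks is the usual route to quasi-polynomial lower bounds (cf. [6]). By (9), as $K\to\infty$,
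$$\log p\le6\ell+O(1),\qquad \log n\le3\ell+O(\log K).$$
Consequently,
$$m^2\log p\log n\le(18+o(1))\,m^2K/d\le(3600+o(1))K .$$
The sample has length $2^{O(\sqrt K)}$ and is constructed in time $2^{O(\sqrt K)}$. By Lemma 7, the supposed algorithm would decide $F$ in time $2^{(0.9\delta+o(1))K}$, contradicting ETH. □

So the exponent in Theorem 2 is of the right order, including its quadratic dependence on $m$. Since the negative instances admit only the zero profile, the bound also applies to approximation within any factor. Note that $p$ and $n$ are polynomially related in these samples. We do not claim optimality for every relation between the two.

### 5.3 Completeness

Linear inequalities can simulate a circuit once its inputs are forced to be nearly Boolean. This leads to a characterization that holds for arbitrary partitions and needs no unproved hypothesis.

**Theorem 9** *For every fixed partition with $m\ge3$ and every fixed $q\ge1$, ADAPT is complete for $\mathrm{NP}[\log^2N]$.*

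*Proof.* For membership, guess an anchor using $s\lceil\log p\rceil=O(\log^2N)$ bits. Then solve (5) for each of the polynomially many candidates whose value reaches the threshold.

For hardness, we may assume $q=1$, since the label attribute can be repeated. Take a language in the class and an input of length $N_0$. Its verifier yields, in polynomial time, a circuit on $K=O(\log^2N_0)$ certificate bits that is true exactly when the certificate is *rejected*. By De Morgan's laws, we may assume that its nodes $1,\dots,S$ are literals, or conjunctions or disjunctions of two earlier nodes, with output $S$.

Put $B=\ell=\lceil\sqrt K\,\rceil$ and
$$\tau=\min\{2^{-\ell-S-2},\ \alpha/4,\ (1-\alpha')/2\}.$$
Then $\theta_0\ge\alpha/2$ and $\theta_1\le1$. Lemma 3 with $r=\lceil\log(2/\alpha)\rceil$ gives a selector with $2^{2r\ell}=N_0^{O(1)}$ columns.

Replace each column by $S+1$ copies, numbered $0,\dots,S$. For $1\le g\le S$, let $z_g(v)$ be $S$ times the total weight of the copies numbered $g$. Impose (C1), (C2) and the following inequalities:
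$$\begin{array}{ll}
z_g\ge y_{iu}&\text{if } g \text{ is a literal in block } i \text{ that the word } u \text{ makes true},\\
z_g\ge z_{g'}+z_{g''}-1&\text{if } g=g'\wedge g'',\\
z_g\ge z_{g'},\quad z_g\ge z_{g''}&\text{if } g=g'\vee g'',\\
z_S\le1/2.
\end{array}$$
There are polynomially many tests, and all numbers have polynomial length.

Suppose that a certificate $\xi$ is accepted, and let $\zeta_g\in\{0,1\}$ be the value of node $g$. Split the weight of each column under $v^\xi$ by giving the fraction $\zeta_g/S$ to copy $g\ge1$ and the remainder to copy 0. This leaves all $y_{iu}$ unchanged and gives $z_g=\zeta_g$. All tests are passed.

Conversely, let $v$ pass all tests, and take $\xi$ from (8). We claim that every node $g$ that is true under $\xi$ satisfies $z_g\ge1-2^{g-1}\tau$. For literals this follows from (8). A disjunction inherits the bound from a true predecessor, and at a conjunction two errors of at most $2^{g-2}\tau$ are added. This proves the claim by induction. If node $S$ were true, we would get $z_S>1/2$. Hence $\xi$ is accepted.

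By Observation 6, the input belongs to the language if and only if $\mathrm{OPT}\ge\gamma$. □

In words: with three steps, adaptation is polynomial if and only if $O(\log^2N)$ nondeterministic bits can always be eliminated in polynomial time. On the other hand, it is not NP-hard unless all of NP can be decided in time $N^{O(\log N)}$.

### 5.4 Many label attributes

For $m=1$ the instance weights are irrelevant, and (3) solves the problem for any $q$. With a second step, the restriction on $q$ becomes essential.

**Theorem 10** *For every fixed partition with $m\ge2$, ADAPT is NP-complete if $q$ is part of the input.*

*Proof.* For membership, guess the interval of each pair, check by linear programming that some $v$ produces this assignment, and solve (3).

For hardness, let labels lie in $[0,1]^q$, with attribute similarities $1-|\lambda_j-\lambda'_j|$. Use the hub $\langle\mathbf 1,\mathbf 1\rangle$ and the cases $\langle\mu_k\mathbf 1,\mathbf 0\rangle$ for $k<m$. These force $I=|A_m|\beta_m$. Let $\kappa=\min\{\alpha_{m-1},1-\alpha_{m-1}\}$. Given affine functions $\varphi:\Delta_p\to[-1,1]$ and $\psi:\Delta_q\to[-1,1]$, with values $\varphi_j$ and $\psi_j$ at the unit vectors, we may add the case
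$$x_j=\alpha_{m-1}+\kappa\varphi_j,\qquad \lambda_j=(1+\psi_j)/4 .$$
All labels except that of the hub lie in $[0,1/2]^q$, so pairs without the hub have label similarity at least $1/2$. Therefore $I\ge|A_m|/4$ holds exactly when every added case satisfies the implication $\varphi(v)\ge0\Rightarrow\psi(w)\ge0$. The choice $\psi\equiv-1$ gives a strict inequality on $v$ alone, and $\varphi\equiv0$ gives an inequality on $w$ alone.

For a 3-CNF formula with $K$ variables, index both $v$ and $w$ by the $2K$ literals. Require, for all clauses $C$ and literals $l$,
$$\sum_{l'\in C}v_{l'}>\frac1{2K},\qquad v_l\ge\frac1{6K}\Rightarrow w_l\ge\frac1K,\qquad w_l+w_{\neg l}\le\frac1K .$$
Given a satisfying assignment, let $v=w$ be uniform on its true literals; all conditions hold. Conversely, if they hold, the literals with $v_l\ge1/(6K)$ meet every clause and contain no complementary pair. So the formula is satisfiable. □

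## 6 Adaptation with a Margin

In the samples of Section 5.2, good weights place many pairs very close to a breakpoint. One may be content to compete with solutions that do not depend on such near-ties. For $\eta>0$, replace the condition $a_e\cdot v\in A_k$ in (1) by $\operatorname{dist}(a_e\cdot v,A_k)<\eta$, and denote the resulting optimum by $\mathrm{OPT}_\eta\le\mathrm{OPT}$. By *$\eta$-adaptation* we mean finding $v,w$ with $I(v,w)\ge\mathrm{OPT}_\eta$.

For this task, anchors can be replaced by multiplicative updates in the style of Winnow [16]. The direction of each update has to be guessed, but one of the two directions is rarely needed.

**Theorem 11** *Let $m\ge3$, and let a rational $0<\eta\le\gamma/2$ be given with the input. Then $\eta$-adaptation is possible in time*
$$p^{O(\gamma^{-2}\log(\gamma/\eta))}\,(mn^2+q)^{m+q-1}\,N^{O(1)}.$$

*Proof.* The argument for Observation 1 gives a candidate of value $\mathrm{OPT}_\eta$ and a vector $v^*$ such that each $a_e\cdot v^*$ is at distance at least $\eta$ from all intervals forbidden for $e$. We run the following search for every candidate and return the best one that is realized. It suffices to show that the search succeeds for this particular candidate.

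Start with the uniform vector $v$. If $v$ realizes the candidate, stop. Otherwise take the first pair $e$ for which $a_e\cdot v$ lies in a forbidden interval $A_k$. A step of size $\epsilon$ in direction $f\in\{a_e,-a_e\}$ is the update
$$v_j\leftarrow v_j\,\frac{1+\epsilon f_j/2}{1+\epsilon\,(f\cdot v)/2}.$$
If $A_k$ is inner, branch into a *short* step of size $\eta$ toward its nearer endpoint and a *long* step of size $\gamma/2$ in the opposite direction. Here $a_e$ points upward and $-a_e$ downward. For $A_1$ take only a short step upward, and for $A_m$ only a short step downward.

Since $a_e\cdot v^*$ is at distance at least $\eta$ from $A_k$, one of the available steps satisfies $f\cdot(v^*-v)\ge\epsilon$. Call it *correct*. We have $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. So a correct step decreases the relative entropy $\sum_jv^*_j\ln(v^*_j/v_j)$ by
$$\sum_jv_j^*\ln\Big(1+\frac{\epsilon f_j}2\Big)-\ln\Big(1+\frac{\epsilon\,(f\cdot v)}2\Big)\ \ge\ \frac\epsilon2\,f\cdot(v^*-v)-\frac{\epsilon^2}4\ \ge\ \frac{\epsilon^2}4 .$$
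The relative entropy starts at no more than $\ln p$ and stays nonnegative. Hence the path of correct steps stops, at a vector realizing the candidate, after at most $T=4\eta^{-2}\ln p$ steps. At most $T'=16\gamma^{-2}\ln p\le T$ of them are long.

We explore only the paths obeying these two bounds. The number of nodes is at most
$$(T+1)\sum_{i\le T'}\binom{\lfloor T\rfloor}{i}\le(T+1)\,(3T/T')^{T'}=p^{O(\gamma^{-2}\log(\gamma/\eta))}.$$
Up to normalization, each weight is a product of at most $T$ factors $1+\epsilon f_j/2$. So the work per node is polynomial in $T$ and $N$. □

For equi-width partitions, the exponent of $p$ is $O(m^2\log(1/\eta))$. The margin in Lemma 7 shows that this is again of the right order.

**Theorem 12** *Assume ETH, and let $c$ be the constant in the proof of Theorem 8. Fix an equi-width partition with $m\ge3$ and a constant $C\ge1$. If the constant $\eta>0$ is sufficiently small in terms of $m$ and $C$, then $\eta$-adaptation with $q=1$ is impossible in time $O(p^{\,c\,m^2\log(1/\eta)}N^C)$.*

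*Proof.* Use the sample of Section 5.2 with
$$\ell=\Big\lfloor\log\frac1{8m^2\eta}\Big\rfloor,\qquad J=\Big\lceil\frac K{d\ell}\Big\rceil .$$
Then $2^{-\ell-3}m^{-2}\ge\eta$. By Lemma 7, we have $\mathrm{OPT}_\eta=1/m$ if $F$ is satisfiable and $\mathrm{OPT}=0$ otherwise. Evaluating $I$ at the weights returned by $\eta$-adaptation therefore decides $F$.

For small $\eta$ we have $\log(1/\eta)\le2\ell$. By (9), as $K\to\infty$,
$$\log p\le\frac{400K}{m^2\ell}+O(1),\qquad n=O(K^3),\qquad N\le pK^{O(1)}.$$
Thus $p^{\,c\,m^2\log(1/\eta)}=O(2^{800cK})=O(2^{\delta K/5})$. The factor $N^C$, the construction and the final evaluation are each bounded by $2^{O(CK/\ell)}K^{O(1)}$, with an absolute constant in the first exponent. This is $O(2^{\delta K/2})$ once $\ell$ is large enough, which contradicts ETH. □

## 7 Summary

We have determined how far the linear program of [11] can be extended toward an exact adaptation of both similarity measures. For a fixed partition and a bounded number of label attributes, polynomially many linear programs suffice if the profile has at most two steps. From three steps on, quasi-polynomially many suffice, and the decision problem is complete for $\mathrm{NP}[\log^2N]$.

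For equi-width partitions with $m\ge3$ and one label attribute, ETH fixes the worst-case exponent at $\Theta(m^2\log p\log n)$. With a sufficiently small constant margin $\eta$, the factor $\log n$ is replaced by $\log(1/\eta)$. In [11], the size of the partition governs a trade-off between confidence and precision. Our results add a computational cost, whose exponent is quadratic in that size.

These results concern worst-case optimization on a given sample. They do not address the confidence of predictions after adaptation, nor the behavior of local search on typical data. It also remains open whether the exponent of Theorem 2 is optimal when the number of cases is superpolynomial in the number of attributes.
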